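# Optimal sparse wavelet estimation and robust denoising on arbitrary designs in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guarantees for penalized wavelet regression on irregular designs usually require either a well conditioned design matrix or the global solution of a nonconvex problem. We show that both requirements can be removed. For compactly supported wavelets and any $n$ design points in any fixed dimension, we construct an estimator that is computed exactly in $\mathcal O(n\log n)$ operations. Under sub-Gaussian noise it satisfies an oracle inequality with leading constant one against all $k$-term wavelet expansions, with no limit on their resolution. The remainder is of order $\sigma^2k\log(en/k)/n$, its constant does not depend on the design, and it is optimal on every design of distinct points. For design densities bounded above and below, the same estimator attains the minimax order of the empirical risk, logarithms included, over all Besov bodies of positive smoothness, even those not contained in $L^2$. A robust version needs no moments of the noise and tolerates arbitrary outliers.

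**Keywords** Wavelets · Irregular design · Oracle inequalities · Tree pruning · Minimax rates · Robust fitting

## 1 Introduction

Consider the regression model
$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
with design points $x_i\in[0,1)^d$ and $n\ge2$. We write $\mathbf f=(f(x_1),\dots,f(x_n))^\top$, denote the Euclidean norm by $\|\cdot\|$, and assess an estimator by the loss $\|\hat{\mathbf f}-\mathbf f\|_n^2=n^{-1}\|\hat{\mathbf f}-\mathbf f\|^2$. On a regular dyadic grid the discrete wavelet transform is orthogonal, and thresholding performs almost as well as the best sparse wavelet expansion. On an irregular design the matrix $\mathbf W$ of wavelets evaluated at the $x_i$ can have nearly collinear columns, and one faces a correlated sparse regression problem.

Following Antoniadis and Fan (2001), Amato et al. (2022) treat this problem for $d=1$ by penalizing the first $K$ wavelet coefficients with the SCAD, MCP or capped-$\ell_1$ penalty. Their main result (their Proposition 1) states the rate $(\log K/n)^{2s/(2s+1)}$ over Besov balls, for a continuous design density that is bounded below. It is derived from an oracle inequality whose remainder involves the inverse of the smallest eigenvalue of $n^{-1}\mathbf W^\top\mathbf W$. The guarantee for their algorithm assumes a starting point near the true coefficients. Haris et al. (2018) give a similar rate for a wavelet Lasso, with a constant that depends on the design.

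The theory of sparse regression offers two kinds of improvement. Aggregation over supports gives oracle inequalities with leading constant one and remainder $\sigma^2k\log(eK/k)/n$ for any matrix (Rigollet and Tsybakov 2011; Dai et al. 2014), and global minimizers of concave criteria also predict well (Zhang and Zhang 2012). No polynomial time algorithm is known for these estimators. The Lasso and Slope are tractable, but reach this remainder under restricted eigenvalue conditions (Bellec et al. 2018). For general matrices, such conditions cannot be removed for local minimizers of separable criteria (Zhang et al. 2017). Under a complexity assumption, the same holds for polynomial time methods that return a sparse vector (Zhang et al. 2014).

We prove that for wavelet matrices the design-free oracle inequality can be attained in nearly linear time. The comparison extends to the whole infinite wavelet basis, so that no truncation index is needed. To our knowledge, no polynomial time estimator with this guarantee was known for smooth wavelets, even for $d=1$. The related algorithms of Muthukrishnan (2004) for weighted approximation, and the polynomial time approximation scheme of Guha and Harb (2008), concern the Haar basis.

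The oracle inequality removes the logarithm from the rate of Amato et al. (2022). The rate $n^{-2s/(2s+d)}$ itself is not new: see Baraud (2002) for model selection and Liautaud et al. (2026) for a recent online approach with $s>d/p$. Our inequality, however, applies to each function and each design. It also yields the exact minimax order when $s\le d(1/p-1/2)$, where the rate changes. Comparable rates for total variation classes were obtained, up to logarithms, by Sadhanala et al. (2021) and Hu et al. (2022).

The construction combines several known ideas. Alternating geometric and balancing splits is the principle of the balanced box decomposition of Arya et al. (1998). Cubes with holes were related to Haar approximation by Cohen et al. (1999). Orthogonalization of nested local polynomial spaces appears in Alpert (1993), Kohler (2003) and Harbrecht and Multerer (2022), and its link with tree pruning in Donoho (1997). The closest idea is that of Kelner et al. (2021), who use centroid decompositions and tree sparsity for regression with Gaussian covariates of small treewidth. Our contribution is to show that a single tree, built from the design, represents every sparse wavelet expansion exactly and at the optimal statistical cost.

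Section 2 fixes the notation. Section 3 presents the estimator and its properties, and Sect. 4 a robust version. Section 5 discusses limitations. All propositions are proved in the Appendix.

## 2 Wavelet regression for irregular data

### 2.1 Background on wavelets

Let $(\phi,\psi)$ be the Haar pair, or a continuous compactly supported pair generating an orthonormal multiresolution analysis. We assume that both functions vanish outside $[0,L)$ for an integer $L$, and use their periodized tensor products on $[0,1)^d$. A *cube of level $j$* is a half-open dyadic cube of side $2^{-j}$.

Let $V_j$ be the span of the $2^{jd}$ scaling functions $\phi_{jk}$. For $j\ge1$, let $\{W_\ell:\ell\in\Lambda_j\}$ be the wavelet basis of $V_j\ominus V_{j-1}$, and let $\Lambda_0$ index the constant function. Thus $|\Lambda_j|\le2^{jd}$. The two-scale relations and the identity $\sum_k\phi_{jk}=2^{jd/2}$ hold at every point. Compact support gives the following properties.

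- **(W1)** The spaces $V_j$ are nested. The restriction of $V_j$ to a cube of level $j$ has dimension at most $r=L^d$.
- **(W2)** For $\ell\in\Lambda_j$, $W_\ell$ vanishes outside a periodized cube $Q_\ell$ made of at most $a=(2L)^d$ cubes of level $j$. We call these the *supporting cubes* of $W_\ell$.
- **(W3)** For $\ell\in\Lambda_j$, $\sup|W_\ell|\le C2^{jd/2}$. Each point belongs to at most $C$ of the sets $Q_\ell$, $\ell\in\Lambda_j$.

Write $\boldsymbol\gamma_j=(\gamma_\ell)_{\ell\in\Lambda_j}$. By (W3), for $0<p\le\infty$,
$$\Big\|\sum_{\ell\in\Lambda_j}\gamma_\ell W_\ell\Big\|_{L^p}\le C_p\,2^{jd(1/2-1/p)}\|\boldsymbol\gamma_j\|_p, \tag{2.1}$$
where for $p=\infty$ the left side may be read as the supremum over all points.

For $s>0$ and $0<p,q\le\infty$, the Besov body $\mathcal B^s_{p,q}(M)$ consists of the functions $f=\sum_\ell\gamma_\ell W_\ell$ with
$$\big\|\big(2^{j(s+d/2-d/p)}\|\boldsymbol\gamma_j\|_p\big)_{j\ge0}\big\|_q\le M .$$
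By (2.1) the series converges in $L^p$ and almost everywhere. If $s>d/p$ it converges uniformly, and $f$ denotes its sum at every point. For sufficiently regular wavelets and $s>d(1/p-1)_+$, these bodies are balls of the periodic Besov spaces.

### 2.2 The size of a wavelet expansion

Let $X$ be the set of distinct design points and $N=|X|\le n$. The matrix $\mathbf W=(W_\ell(x_i))$ has one column for every wavelet of every level. Let $\|\boldsymbol\gamma\|_0$ be the number of nonzero entries of a finitely supported vector $\boldsymbol\gamma$. Let $\tau(\boldsymbol\gamma)$ be the number of dyadic cubes that contain a supporting cube of some $W_\ell$ with $\gamma_\ell\ne0$. Define
$$H(k)=k\{1+\log_+(N/k)\},\qquad \Delta(\boldsymbol\gamma)=\min\{H(\|\boldsymbol\gamma\|_0),\,\tau(\boldsymbol\gamma)\},$$
with $H(0)=0$. The function $H$ is increasing, and $H(ak)\le aH(k)$.

If $\boldsymbol\gamma$ has $k\le n$ nonzero entries, then $\Delta(\boldsymbol\gamma)\le k\log(en/k)$. If these entries are among the first $K=2^{Jd}$ coefficients, we also have
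$$\Delta(\boldsymbol\gamma)\le\sum_{j\le J}\min(2^{jd},ak)\le Ck\log(eK/k). \tag{2.2}$$

## 3 General design case

The design is now arbitrary, and ties are allowed. We assume only that
$$\mathbb E\exp\langle\mathbf u,\boldsymbol\epsilon\rangle\le\exp(\sigma^2\|\mathbf u\|^2/2)\qquad\text{for all }\mathbf u\in\mathbb R^n. \tag{3.1}$$
This covers independent sub-Gaussian errors, as well as centered Gaussian errors with covariance at most $\sigma^2\mathbf I$.

### 3.1 A tree based penalized approach

Starting from $[0,1)^d$, bisect repeatedly along the coordinates $1,2,\dots,d,1,2,\dots$ in turn, and call the resulting sets *boxes*. Each box has two halves, and any two boxes are nested or disjoint. The boxes obtained after $jd$ bisections are the cubes of level $j$. For $A\subset X$ with $|A|\ge2$, let $B(A)$ be the smallest box containing $A$, and let $j(A)$ be the level of the smallest cube containing $A$.

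We build a binary tree of subsets of $X$, with root $X$ at depth zero. A node $A$ with $|A|\ge2$ is called *internal*. Its children are $A\cap R$ and $A\setminus R$, where the box $R$ is chosen as follows.

- At even depth, $R$ is the lower half of $B(A)$.
- At odd depth, take the smallest box containing more than $2|A|/3$ points of $A$. Then $R$ is the half of this box that contains more points of $A$, with ties broken arbitrarily.

The second rule is well defined, because the boxes in question are nested and each contains at least two points. It gives $|A|/3<|A\cap R|\le2|A|/3$. Under either rule both children are nonempty.

To an internal node we attach the space
$$\mathcal U_A=\big\{(g(x_i)\mathbf 1\{x_i\in A\})_{i\le n}:\ g\in V_{j(A)}\big\}.$$
For a singleton $A$ we use constant functions $g$ instead. By (W1), $\dim\mathcal U_A\le r$.

A *subtree* $T$ is a set of internal nodes, possibly empty, that is closed under taking parents. Its *leaves* are the nodes outside $T$ whose parent is in $T$; the empty subtree has the single leaf $X$. The $|T|+1$ leaves partition $X$. Let $\mathcal M_T$ be the sum of the spaces $\mathcal U_A$ over these leaves, and let $P_T$ be the orthogonal projection onto $\mathcal M_T$. Our estimator is
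$$\hat{\mathbf f}=P_{\hat T}\mathbf y,\qquad \hat T\in\arg\min_T\big\{\|\mathbf y-P_T\mathbf y\|^2+\lambda|T|\big\}. \tag{3.2}$$

The criterion is additive over the leaves. Let $\mathrm{RSS}(A)$ be the residual sum of squares of the least squares fit of $\mathcal U_A$ to the observations in $A$. A global minimizer is found by the usual pruning recursion
$$c(A)=\min\{\mathrm{RSS}(A),\ \lambda+c(A')+c(A'')\}, \tag{3.3}$$
where $A',A''$ are the children of $A$, and $c(A)=\mathrm{RSS}(A)$ for singletons.

In operation counts we assign unit cost to real arithmetic, integer parts, dyadic rescaling, evaluation of $\phi$, and locating the first binary digit at which two numbers differ.

### 3.2 An oracle inequality

The following proposition is our main result.

**Proposition 1** *Consider model (1.1) with any design, any $f$, and noise satisfying (3.1). Let $\lambda\ge6(r+6)\sigma^2$. For every $t>0$, with probability at least $1-e^{-t}$,*
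$$\|\hat{\mathbf f}-\mathbf f\|_n^2\le\inf_{\boldsymbol\gamma}\Big\{\|\mathbf W\boldsymbol\gamma-\mathbf f\|_n^2+\frac{20a\lambda\,\Delta(\boldsymbol\gamma)}{n}\Big\}+\frac{\lambda+8\sigma^2t}{n}, \tag{3.4}$$
*where the infimum is over all finitely supported $\boldsymbol\gamma$. On the same event, $\lambda|\hat T|/n$ is at most four times the right side of (3.4). The estimator is computed exactly in $\mathcal O(n\log n)$ operations, with a constant depending only on $d$ and $L$.*

Integrating over $t$ shows that the expected loss is at most the right side of (3.4) with $t=1$. In the rest of this section we take $\lambda=6(r+6)\sigma^2$.

Inequality (3.4) should be compared with inequality (5.2) of Amato et al. (2022). The eigenvalue, the truncation index and the $\ell_1$ constraint have all disappeared. By (2.2), the remainder is at most of order $\sigma^2k\log\{e\min(K,n)/k\}/n$, simultaneously for all $K$. Over the full basis, the remainder cannot be improved on any design.

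**Proposition 2** *Let the errors be i.i.d. $\mathcal N(0,\sigma^2)$. For every design and every $1\le k\le N$,*
$$\inf_{\tilde{\mathbf f}}\ \sup_{\mathbf f=\mathbf W\boldsymbol\gamma,\ \|\boldsymbol\gamma\|_0\le k}\mathbb E\|\tilde{\mathbf f}-\mathbf f\|_n^2\ \ge\ c\,\frac{\sigma^2k\log(eN/k)}{n},$$
*where $c>0$ is an absolute constant. Hence $\hat{\mathbf f}$ is minimax for all $k$ and all designs, up to a factor depending only on $d$ and $L$.*

**Remark 1** Local minimizers of the usual penalized criteria do not satisfy (3.4). The phenomenon described by Zhang et al. (2017) already occurs for the Haar basis with $d=1$.

Let $m=\lfloor\sqrt{n/2}\rfloor$, put $x_i=2^{-i}$ for $i\le m$, and place the other points in $[0,2^{-m-1})$. Retain the levels up to any $J\ge m+1$, and normalize the nonzero columns. Consider the criterion $\frac12\|\mathbf y-\mathbf W\boldsymbol\gamma\|^2+\sum_\ell\rho_\mu(\gamma_\ell)$, where the penalty has slope $\mu$ at zero. The vector $\mathbf f=(\mu/2)(\mathbf 1\{i\le m\})_i$ is a combination of two columns, namely the constant and the Haar function on $[0,2^{-m})$.

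A column $\mathbf w$ that is nonzero at two of the first $m$ points is also nonzero at the last $n-m$ points, and its nonzero entries have equal modulus. Every column therefore satisfies
$$|\langle\mathbf w,\mathbf f\rangle|\le(\mu/2)\max\{1,\,m/\sqrt{n-m}\}=\mu/2 .$$
There are $\mathcal O(n)$ distinct columns, so the event $\max_{\mathbf w}|\langle\mathbf w,\boldsymbol\epsilon\rangle|<\mu/2$ has high probability when $\mu$ is a large multiple of $\sigma\sqrt{\log n}$. On this event, zero is the Lasso solution and a local minimizer for SCAD, MCP and capped-$\ell_1$. Its loss is of order $\sigma^2\log n/\sqrt n$, whereas (3.4) gives $\sigma^2\log n/n$.

Although (3.2) is defined piecewise, in the univariate case its fitted values are those of a sparse series in the original wavelet basis.

**Proposition 3** *Let $d=1$ and $N\ge2$. Let $\delta$ be the smallest distance modulo one between distinct design points, and put $J=\lceil\log_2(L/\delta)\rceil$. Then $\hat{\mathbf f}=\mathbf W\hat{\boldsymbol\gamma}$ for a vector $\hat{\boldsymbol\gamma}$ supported on the levels $j\le J$, with $\|\hat{\boldsymbol\gamma}\|_0\le C(|\hat T|+1)J$. The constant $C$ depends only on $L$.*

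For an i.i.d. design with bounded density, a union bound gives $\delta\ge n^{-3}$ with probability $1-\mathcal O(1/n)$, and then $J=\mathcal O(\log n)$.

### 3.3 Rates over Besov bodies

Put $s_*=d(1/p-1/2)$ and
$$r_n=\begin{cases}n^{-2s/(2s+d)},& s>s_*,\\[2pt] (\log n/n)^{1-p/2}(\log n)^{(1-p/q)_+},& s=s_*,\\[2pt] n^{-sp/d}(\log n)^{1-p/2},& s<s_*.\end{cases}$$

**Proposition 4** *Let $s>0$ and $0<p,q\le\infty$.*

*(i) If $s>d/p$, then for every design, every $f\in\mathcal B^s_{p,q}(M)$ and every $t>0$, with probability at least $1-e^{-t}$,*
$$\|\hat{\mathbf f}-\mathbf f\|_n^2\le C\Big\{M^{\frac{2d}{2s+d}}\Big(\frac{\sigma^2}{n}\Big)^{\frac{2s}{2s+d}}+\frac{\sigma^2(1+t)}{n}\Big\}.$$
*Here $C$ depends only on $s,p,d$ and the wavelets.*

*(ii) Let the $x_i$ be i.i.d. with density $f_X\le b_1$, and let (3.1) hold conditionally on them. Then*
$$\sup_{f\in\mathcal B^s_{p,q}(M)}\mathbb E\|\hat{\mathbf f}-\mathbf f\|_n^2\le Cr_n .$$

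*(iii) Suppose in addition that $f_X\ge b_0>0$, and that the errors are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the design. Then, for all large $n$,*
$$\inf_{\tilde{\mathbf f}}\sup_{f\in\mathcal B^s_{p,q}(M)}\mathbb E\|\tilde{\mathbf f}-\mathbf f\|_n^2\ge cr_n .$$

*In (ii) and (iii) the positive constants depend only on $s,p,q,d,M,\sigma$, the stated density bounds and the wavelets.*

**Remark 2** The estimator uses none of $s,p,q,M$ and $f_X$, and the upper bounds allow holes in the design. In our notation, the smoothness condition printed in Amato et al. (2022) is $s+1/p-1/2>0$. Read literally, it includes values $s<1/p-1/2$. Part (iii) shows that for those values no estimator has maximal risk of order $(\log n/n)^{2s/(2s+1)}$. The extra logarithm at $s=s_*$ is analogous to the critical case of the sequence model (Donoho et al. 1997).

## 4 Robust wavelet smoothing

The spaces $\mathcal M_T$ do not depend on the responses, and the recursion (3.3) applies to any additive loss. Fix $\kappa>0$, and let $\rho$ be Huber's loss with threshold $3\kappa$, so that $\rho(0)=0$ and $\rho'(u)=\max\{-3\kappa,\min(u,3\kappa)\}$. Define
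$$(\check T,\check{\mathbf f})\in\arg\min\Big\{\sum_{i=1}^n\rho(y_i-g_i)+\lambda|T|:\ \mathbf g\in\mathcal M_T,\ \|\mathbf g\|_\infty\le\kappa\Big\}. \tag{4.1}$$
This requires solving one convex problem with at most $r$ unknowns at each of the $2N-1$ nodes, followed by (3.3).

**Proposition 5** *Let the design be arbitrary and $\|\mathbf f\|_\infty\le\kappa$. Let the errors be independent and symmetric, with $\mathbb P(|\epsilon_i|\le\kappa)\ge1/2$. Suppose that, after the data are generated, at most $n_0$ responses are replaced by arbitrary values. Take $\lambda=110(r+6)\kappa^2$. For every $t>0$, with probability at least $1-2e^{-t}$,*
$$\|\check{\mathbf f}-\mathbf f\|_n^2\le\inf_{\boldsymbol\gamma:\ \|\mathbf W\boldsymbol\gamma\|_\infty\le\kappa}\Big\{66\,\|\mathbf W\boldsymbol\gamma-\mathbf f\|_n^2+C\kappa^2\,\frac{\Delta(\boldsymbol\gamma)+n_0+1+t}{n}\Big\},$$
*where $\boldsymbol\gamma$ is finitely supported and $C$ depends only on $d$ and $L$.*

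The estimator does not use $n_0$, and Cauchy errors are allowed. If $s>d/p$, then by (2.1) every subseries of a function in $\mathcal B^s_{p,q}(M)$ is bounded by $C_0M$ for a constant $C_0$. For $\kappa\ge C_0M$, Lemma 4 below therefore gives the bound of Proposition 4(i), with $\kappa$ in place of $\sigma$ and the additional term $\kappa^2n_0/n$. For comparison, the guarantee stated by Amato et al. (2022) for their robust estimators is consistency, under a finite variance and a design density bounded below.

## 5 Conclusions and discussion

For prediction at the design points, sparse wavelet regression can be solved at the optimal rate in nearly linear time, however badly conditioned the design matrix is. The upper bounds in Propositions 1 and 5 use only (W1), (W2) and the inclusion $W_\ell\in V_j$ for $\ell\in\Lambda_j$. They therefore extend, with the corresponding values of $r$ and $a$, to biorthogonal wavelets, multiwavelets and frames with these properties.

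Some limitations remain. The estimator differs from the SCAD or MCP estimator, and we do not claim to minimize those criteria. The penalty requires an upper bound on the noise scale. The constants are conservative and grow exponentially with $d$, the operation count assumes exact arithmetic, and we report no numerical study. Finally, as in Amato et al. (2022), the loss is evaluated at the design points. We do not know whether (3.4) has an equally fast counterpart for prediction at a new point drawn from an arbitrary distribution.

## Appendix: Technical proofs

### A.1 Wavelet expansions and subtrees

A box $Q$ *cuts* a node $A$ if $A\cap Q$ is neither empty nor equal to $A$. Only internal nodes can be cut.

**Lemma 1** *(i) The nodes cut by a given box form a path starting at the root, possibly empty.*

*(ii) A union of $m$ such paths has at most $8H(m)$ nodes.*

*(iii) A given box equals $B(A)$ for at most two internal nodes $A$.*

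*Proof* (i) A box that cuts a node also cuts its parent. Suppose that $Q$ cuts the child $A\cap R$. Then $Q$ meets $R$ without containing it, so $Q\subset R$, and $Q$ does not meet $A\setminus R$. Thus at most one child of each node is cut.

(ii) There are $N-1$ internal nodes, so we may assume $1\le m\le N$. One of any two consecutive splits occurs at odd depth, so a grandchild of $A$ has at most $2|A|/3$ points. Hence, for any $v>0$, a path from the root has at most two nodes with cardinality in $(v,3v/2]$. In particular each point of $X$ belongs to at most two such nodes, and the whole tree has at most $2N/v$ of them.

Put $u=N/m$. Summing over $v=u(3/2)^i$, $i\ge0$, shows that at most $6N/u=6m$ nodes have cardinality above $u$. Each path has at most $2\lceil\log_{3/2}u\rceil\le2+5\log u$ nodes with cardinality in $(1,u]$. The total is at most $8m+5m\log(N/m)$.

(iii) All nodes with $B(A)=B$ are cut by the lower half of $B$, so they lie on one path. Along this path $B(\cdot)$ is nonincreasing, and it decreases strictly after each split at even depth. ∎

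**Lemma 2** *For every finitely supported $\boldsymbol\gamma$ there is a subtree $T$ with $\mathbf W\boldsymbol\gamma\in\mathcal M_T$ and $|T|\le8a\Delta(\boldsymbol\gamma)$.*

*Proof* Let $\mathcal Q$ be the collection of supporting cubes of the wavelets with $\gamma_\ell\ne0$. Let $T$ consist of the nodes cut by some member of $\mathcal Q$. By Lemma 1, $T$ is a subtree and $|T|\le8H(a\|\boldsymbol\gamma\|_0)\le8aH(\|\boldsymbol\gamma\|_0)$.

If $Q\in\mathcal Q$ cuts $A$, then $Q\subsetneq B(A)$. Let $Q'$ be the largest cube with $Q\subset Q'\subsetneq B(A)$. This cube is counted by $\tau(\boldsymbol\gamma)$, and $B(A)$ is one of the $d$ boxes immediately above it. Lemma 1(iii) gives $|T|\le2d\,\tau(\boldsymbol\gamma)\le8a\,\tau(\boldsymbol\gamma)$.

It remains to check that, for each leaf $A$ of $T$ and each $\ell\in\Lambda_j$ with $\gamma_\ell\ne0$, the restriction of $W_\ell$ to $A$ belongs to $\mathcal U_A$. This is clear for a singleton. Otherwise, since no supporting cube of $W_\ell$ cuts $A$, there are two cases. If $A$ meets none of these cubes, then $W_\ell$ vanishes on $A$. If $A$ lies inside one of them, then $j(A)\ge j$ and $W_\ell\in V_j\subset V_{j(A)}$. ∎

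Let $A',A''$ be the children of $A$. By (W1), $\mathcal U_A\subset\mathcal U_{A'}\oplus\mathcal U_{A''}$. Let $\mathcal D_A$ be the orthogonal complement of $\mathcal U_A$ in this sum. Induction on $|T|$ gives the orthogonal decomposition
$$\mathcal M_T=\mathcal U_X\oplus\bigoplus_{A\in T}\mathcal D_A. \tag{A.1}$$
Applied to the full tree, it shows that all these summands are mutually orthogonal. For a set $E$ of internal nodes, $\Pi_E$ denotes the projection onto $\bigoplus_{A\in E}\mathcal D_A$.

### A.2 Proof of Proposition 1

**Lemma 3** *Let $(\xi_T)$ be random variables with $\mathbb Ee^{\xi_T}\le2^{r(|T|+1)/2}$. With probability at least $1-e^{-t}$,*
$$\xi_T\le\tfrac38(r+6)(|T|+1)+t\qquad\text{for all subtrees }T.$$
*Under (3.1), the hypothesis holds for $\xi_T=\|P_T\boldsymbol\epsilon\|^2/(4\sigma^2)$.*

*Proof* The number of subtrees with $m$ nodes is at most the $m$th Catalan number, hence at most $4^m$. Since $\frac38(r+6)\ge(3+r/2)\log2$, Markov's inequality bounds the probability of failure by $e^{-t}\sum_{m\ge0}4^m8^{-(m+1)}\le e^{-t}$.

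For the last claim, let $\mathbf z$ be an independent standard Gaussian vector. By (3.1),
$$\mathbb Ee^{\|P_T\boldsymbol\epsilon\|^2/(4\sigma^2)}=\mathbb Ee^{\langle P_T\mathbf z,\boldsymbol\epsilon\rangle/(\sqrt2\sigma)}\le\mathbb Ee^{\|P_T\mathbf z\|^2/4}=2^{(\dim\mathcal M_T)/2},$$
and $\dim\mathcal M_T\le r(|T|+1)$. ∎

*The oracle inequality.* By Lemma 3, with probability at least $1-e^{-t}$,
$$\|P_U\boldsymbol\epsilon\|^2\le\tfrac\lambda4(|U|+1)+4\sigma^2t\qquad\text{for all subtrees }U. \tag{A.2}$$
We work on this event. Fix a subtree $T$, and put $E=\hat T\setminus T$, $F=T\setminus\hat T$ and $U=T\cup\hat T$. Both $T\cap\hat T$ and $U$ are subtrees. Comparing each with $\hat T$ in (3.2), and using (A.1), gives
$$\|\Pi_E\mathbf y\|^2\ge\lambda|E|,\qquad\|\Pi_F\mathbf y\|^2\le\lambda|F|. \tag{A.3}$$
Consequently
$$\|\Pi_E\mathbf f\|^2\ge\tfrac\lambda2|E|-\|\Pi_E\boldsymbol\epsilon\|^2,\qquad\|\Pi_F\mathbf f\|^2\le2\lambda|F|+2\|\Pi_F\boldsymbol\epsilon\|^2 .$$
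We also have $\|\Pi_E\boldsymbol\epsilon\|\le\|P_{\hat T}\boldsymbol\epsilon\|$ and $\|P_{\hat T}\boldsymbol\epsilon\|^2+\|\Pi_F\boldsymbol\epsilon\|^2=\|P_U\boldsymbol\epsilon\|^2$. Hence
$$\begin{aligned}\|\hat{\mathbf f}-\mathbf f\|^2-\|P_T\mathbf f-\mathbf f\|^2&=\|\Pi_F\mathbf f\|^2-\|\Pi_E\mathbf f\|^2+\|P_{\hat T}\boldsymbol\epsilon\|^2\\&\le2\lambda|F|-\tfrac\lambda2|E|+2\|P_U\boldsymbol\epsilon\|^2\\&\le\tfrac52\lambda|T|+\tfrac\lambda2+8\sigma^2t .\end{aligned}$$
The last step uses (A.2), $|U|=|T|+|E|$ and $|F|\le|T|$. Given $\boldsymbol\gamma$, choose $T$ by Lemma 2. Then $\|P_T\mathbf f-\mathbf f\|\le\|\mathbf W\boldsymbol\gamma-\mathbf f\|$, and (3.4) follows.

*The size of $\hat T$.* Since $\|\Pi_E\mathbf f\|\le\|P_T\mathbf f-\mathbf f\|$, (A.2) and (A.3) give
$$\lambda|E|\le2\|P_T\mathbf f-\mathbf f\|^2+\tfrac\lambda2(|T|+|E|+1)+8\sigma^2t .$$
As $|\hat T|\le|T|+|E|$, we obtain $\lambda|\hat T|\le4\|P_T\mathbf f-\mathbf f\|^2+\lambda(2|T|+1)+16\sigma^2t$. Lemma 2 again gives the claim.

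*The operation count.* Sort the design points so that $x$ precedes $x'$ when $x$ lies in the lower half of $B(\{x,x'\})$, grouping ties. This is the lexicographic order of the interleaved binary digits, and sorting costs $\mathcal O(n\log n)$. The points in any box are consecutive in this order.

Let $z_1,\dots,z_m$ be the ordered points of an internal node $A$. Then $B(A)=B(\{z_1,z_m\})$. With $w=\lfloor2m/3\rfloor+1$, the smallest box containing more than $2m/3$ of these points is the smallest of the boxes $B(\{z_i,z_{i+w-1}\})$. Either split therefore costs $\mathcal O(m)$, and the children inherit the order.

Computing $\mathrm{RSS}(A)$ is a least squares problem with at most $r$ regressors, so its cost is linear in the number of observations in $A$. Nodes of equal depth are disjoint, and the depth is at most $2\lceil\log_{3/2}N\rceil$. The total cost, including (3.3), is $\mathcal O(n\log n)$. ∎

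### A.3 Proof of Proposition 2

Fix $x\in X$. The wavelets of levels at most $J$ are an orthogonal transform of the $\phi_{Jk}$, and at most $r$ of the latter are nonzero at $x$. Therefore
$$\sum_{j\le J}\sum_{\ell\in\Lambda_j}W_\ell(x)^2=\sum_k\phi_{Jk}(x)^2\ge\frac1r\Big(\sum_k\phi_{Jk}(x)\Big)^2=\frac{2^{Jd}}r .$$
Thus there are wavelets of arbitrarily high level that do not vanish at $x$. At a sufficiently high level, such a wavelet vanishes on $X\setminus\{x\}$.

It follows that $\mathbf W$ contains nonzero multiples of the $N$ orthogonal vectors $(\mathbf 1\{x_i=x\})_i$, $x\in X$. The problem therefore contains that of estimating a $k$-sparse mean in $\mathbb R^N$ under $\mathcal N(0,\sigma^2\mathbf I)$ noise. The minimax squared Euclidean risk of that problem is at least $c\sigma^2k\log(eN/k)$ (Birgé and Massart 2001; see also Rigollet and Tsybakov 2011). ∎

### A.4 Proof of Proposition 3

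The endpoints of the $|\hat T|$ splitting boxes divide $[0,1)$ into at most $2|\hat T|+1$ intervals. Consider one that contains design points, and let $I$ be their convex hull. These points belong to a single leaf $A$, on which $\hat{\mathbf f}$ is given by some $g\in V_j$. If $|A|\ge2$ we take $j=j(A)$, and then $j\le J$ because $2^{-j}>\delta$. If $A$ is a singleton we take $j=J$. In both cases $I$ has length less than $2^{-j}$.

Expand $g$ in the functions $\phi_{Jk}$, and keep the terms that do not vanish identically on $I$. The resulting $\tilde g\in V_J$ equals $g$ on $I$. It vanishes at distance at least $L2^{-J}$ from $I$, and hence at all other design points.

If $Q_\ell\subset I$, the level of $W_\ell$ exceeds $j$, so $\int\tilde gW_\ell=\int gW_\ell=0$. A nonzero coefficient of $\tilde g$ therefore requires the arc $Q_\ell$ to come within $L2^{-J}$ of an endpoint of $I$. This leaves a bounded number of coefficients at each of the levels $0,\dots,J$. Summing the functions $\tilde g$ over the intervals proves the result. ∎

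### A.5 Proof of Proposition 4

The next lemma uses the compression scheme of Birgé and Massart (2000).

**Lemma 4** *Let $u\in\{2,\infty\}$, $s>d(1/p-1/u)_+$ and $f\in\mathcal B^s_{p,q}(M)$. For each $J\ge0$ there is a finite subseries $f'=\sum\gamma'_\ell W_\ell$ of $f$ with $\tau(\boldsymbol\gamma')\le C2^{Jd}$ and $\|f-f'\|_{L^u}\le CM2^{-Js}$. For $u=\infty$ the bound holds at every point.*

*Proof* By Hölder's inequality we may assume $p\le u$. Put $\alpha=1/p-1/u$. Keep all levels up to $J$, and at level $J+l$, $l\ge1$, keep the $k_l=\lfloor2^{Jd}/l^3\rfloor$ coefficients of largest modulus. Then
$$\tau(\boldsymbol\gamma')\le2\cdot2^{Jd}+a\sum_{l\ge1}lk_l\le C2^{Jd}.$$
Each discarded coefficient of level $j=J+l$ has modulus at most $(k_l+1)^{-1/p}\|\boldsymbol\gamma_j\|_p$. Their $\ell_u$ norm is therefore at most $(k_l+1)^{-\alpha}\|\boldsymbol\gamma_j\|_p$. By (2.1), they contribute at most $CM2^{-Js}\,l^{3\alpha}2^{-l(s-d\alpha)}$ to the error. This is summable in $l$. ∎

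*Part (i), and part (ii) for $s>s_*$.* Apply Proposition 1 with $\boldsymbol\gamma'$ from Lemma 4. For (i) use $u=\infty$. For (ii) use $u=2$ and $\mathbb E\|\mathbf f-\mathbf f'\|_n^2\le b_1\|f-f'\|_{L^2}^2$. The resulting oracle term is at most $C(M^22^{-2Js}+\sigma^22^{Jd}/n)$. Take the smallest $J\ge0$ with $2^{J(2s+d)}\ge nM^2/\sigma^2$.

*Part (ii) for $s\le s_*$.* Here $p<2$. Let $J$ be the largest integer with $2^{Jd}\le n$, and put $\theta^2=\sigma^2\log(en)$. Let $g$ be the part of $f$ at levels above $J$. By (2.1), $\int|g|^p\le CM^pn^{-sp/d}$.

We form a comparison vector that depends on the design. First keep the coefficients of $f$ at levels $j\le J$ whose modulus exceeds $\theta/\sqrt n$. Then, for each $x\in X$ with $|g(x)|>\theta$, add a multiple of one wavelet that equals $g(x)$ at $x$ and vanishes on $X\setminus\{x\}$. Such a wavelet exists by Sect. A.3.

At the design points, the residual is the sum of the discarded terms of levels $j\le J$ and of $g\mathbf 1\{|g|\le\theta\}$. Apply Proposition 1 conditionally on the design, use $H(k)\le k\log(en)$, and integrate. This gives
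$$\begin{aligned}\mathbb E\|\hat{\mathbf f}-\mathbf f\|_n^2&\le C\Big\{\sum_{j\le J}\sum_{\ell\in\Lambda_j}\min\Big(\gamma_\ell^2,\frac{\theta^2}n\Big)+\int\min(g^2,\theta^2)+\frac{\sigma^2}n\Big\}\\&\le C\Big\{\Big(\frac{\theta^2}n\Big)^{1-p/2}\sum_{j\le J}\|\boldsymbol\gamma_j\|_p^p+\theta^{2-p}M^pn^{-sp/d}+\frac{\sigma^2}n\Big\}.\end{aligned}$$
If $s<s_*$, the last sum is bounded by a geometric series and is at most $CM^pn^{1-p/2-sp/d}$. If $s=s_*$, then $sp/d=1-p/2$ and the sum is at most $M^p(J+1)^{(1-p/q)_+}$. Both cases give $Cr_n$.

For the lower bounds we use the following lemma.

**Lemma 5** *Under the assumptions of (iii), there are constants $m_0,c_0>0$ with the following property. Let $W_{b,l}$, $b\le k$, $l\le m$, be wavelets with pairwise disjoint supporting sets, whose levels $j$ satisfy $2^{jd}\le n$. Suppose that $m\ge m_0$ and $nh^2\le c_0\sigma^2\log m$. Then every estimator has maximal risk at least $b_0kh^2/8$ over the functions*
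$$f_\omega=h\sum_{b\le k}W_{b,\omega_b},\qquad\omega\in\{1,\dots,m\}^k .$$

*Proof* Give $\omega$ the uniform prior. Changing one coordinate of $\omega$ gives a Kullback divergence at most $nb_1h^2/\sigma^2$ between the laws of the data. Since the coordinates are independent, this also bounds the mutual information between $\omega_b$ and the data.

Let $\pi_b$ be the posterior probability of the true value of $\omega_b$. When $\pi_b>1/2$ the posterior mode is correct, so Fano's inequality gives
$$\mathbb P(\pi_b>1/2)\le\eta:=b_1c_0+\frac{\log2}{\log m_0}.$$
Put $Z_b=n^{-1}\sum_iW_{b,\omega_b}(x_i)^2$. Then $\mathbb EZ_b\ge b_0$. By (W3) and $2^{jd}\le n$, we also have $\mathbb EZ_b^2\le b_1^2+Cb_1=:C_1$.

On the supporting set of $W_{b,\omega_b}$, the posterior mean of $f_\omega$ is $\pi_bhW_{b,\omega_b}$. By the Cauchy–Schwarz inequality, the Bayes risk is therefore at least
$$h^2\sum_b\mathbb E\{(1-\pi_b)^2Z_b\}\ge\frac{kh^2}4\big(b_0-\sqrt{C_1\eta}\big).$$
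Choose $c_0$ and $m_0$ so that $\sqrt{C_1\eta}\le b_0/2$. ∎

*Part (iii).* A cube of side $v$ contains at least $c\,v^d2^{jd}$ disjoint supporting sets of level $j$, once $v2^j$ exceeds a constant. In each case below, the choices ensure that all $f_\omega$ belong to $\mathcal B^s_{p,q}(M)$ and that Lemma 5 applies for large $n$.

If $s>s_*$, use one level with $2^j\asymp n^{1/(2s+d)}$. Take $m=m_0$, $k=\lfloor c'2^{jd}\rfloor$ with $c'$ small, and
$$h=\min\big\{M2^{-j(s+d/2)},\ \sigma(c_0\log m_0/n)^{1/2}\big\}.$$
Then $kh^2\asymp r_n$.

In the other two cases take $h=c'\sigma\sqrt{\log n/n}$, with $c'$ small. If $s<s_*$, use the largest level $j$ with $2^{jd}\le n$, and take
$$m=\lfloor n^{sp/d}\rfloor,\qquad k=\big\lfloor(M2^{-j(s+d/2-d/p)}/h)^p\big\rfloor\asymp n^{1-sp/d}(\log n)^{-p/2}.$$
There are enough disjoint wavelets because $km=o(n)$, and again $kh^2\asymp r_n$.

If $s=s_*$, use $\nu$ of the levels satisfying $n^{(2+p)/4}\le2^{jd}\le n$, where $\nu=1$ if $q\le p$ and $\nu\asymp\log n$ if $q>p$. Assign to these levels disjoint cubes of volume of order $1/\nu$. In each cube place $k_0$ groups of $m$ wavelets of the corresponding level, where
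$$k_0=\lfloor(M\nu^{-1/q}/h)^p\rfloor,\qquad m=\lfloor n^{(2-p)/8}\rfloor .$$
This is possible because $k_0m=\mathcal O(n^{(2+3p)/8})=o(n^{(2+p)/4}/\log n)$. The Besov norm of each $f_\omega$ is $\nu^{1/q}k_0^{1/p}h\le M$. With $k=\nu k_0$ we obtain $kh^2\asymp\nu^{1-p/q}h^{2-p}\asymp r_n$. ∎

### A.6 Proof of Proposition 5

Let $\mathbf g=\mathbf W\boldsymbol\gamma$ satisfy $\|\mathbf g\|_\infty\le\kappa$, and choose $T$ by Lemma 2. Put $U=T\cup\check T$, $\mathbf u=\mathbf g-\mathbf f$ and $\mathbf v=\check{\mathbf f}-\mathbf g$. By (A.1), $\mathbf v\in\mathcal M_U$, and $\|\mathbf v\|_\infty\le2\kappa$.

Write $\zeta_i=\rho'(\epsilon_i)$ and $\beta_i=\mathbf 1\{|\epsilon_i|\le\kappa\}$. The loss $\rho$ is convex, is quadratic on $[-3\kappa,3\kappa]$, and has a 1-Lipschitz derivative. Hence, for $|w|\le2\kappa$,
$$\tfrac12\beta_iw^2\le\rho(\epsilon_i-w)-\rho(\epsilon_i)+\zeta_iw\le\tfrac12w^2 .$$
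Replacing one response changes $\rho(y_i-\check f_i)-\rho(y_i-g_i)$ by at most $12\kappa^2$. Compare $(\check T,\check{\mathbf f})$ with $(T,\mathbf g)$ in (4.1), and use $(u_i+v_i)^2\ge v_i^2/2-u_i^2$. This gives
$$\tfrac14\sum_i\beta_iv_i^2+\lambda|\check T|\le\langle\boldsymbol\zeta,\mathbf v\rangle+\|\mathbf u\|^2+\lambda|T|+12\kappa^2n_0. \tag{A.4}$$

On an enlarged probability space there are independent uniform signs $\eta_i$ with $\beta_i\ge(1-\eta_i)/2$. For each subtree $U$ define
$$G_U=\sup\Big\{\sum_i\eta_iw_i^2-\tfrac12\|\mathbf w\|^2:\ \mathbf w\in\mathcal M_U,\ \|\mathbf w\|_\infty\le2\kappa\Big\}.$$
Then $\frac14\sum_i\beta_iv_i^2\ge\|\mathbf v\|^2/16-G_U/8$. Also $\langle\boldsymbol\zeta,\mathbf v\rangle\le8\|P_U\boldsymbol\zeta\|^2+\|\mathbf v\|^2/32$. Thus (A.4) implies
$$\frac{\|\mathbf v\|^2}{32}\le\frac{G_U}8+8\|P_U\boldsymbol\zeta\|^2+\|\mathbf u\|^2+\lambda(|T|-|\check T|)+12\kappa^2n_0. \tag{A.5}$$

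We control $G_U$, for fixed $U$, by the contraction argument of Ledoux and Talagrand (1991, Theorem 4.12). For a bounded set of pairs $(z,w)$ with $|w|\le2\kappa$, put $\alpha_\pm=\sup(z\pm w^2)$ and $\alpha'_\pm=\sup(z\pm4\kappa w)$. The map $w\mapsto w^2$ vanishes at zero and is $4\kappa$-Lipschitz on this range, so
$$\max(\alpha_+,\alpha_-)\le\max(\alpha'_+,\alpha'_-),\qquad\alpha_++\alpha_-\le\alpha'_++\alpha'_- .$$
Hence $\Phi(\alpha_+)+\Phi(\alpha_-)\le\Phi(\alpha'_+)+\Phi(\alpha'_-)$ for every increasing convex $\Phi$. Applying this to one sign at a time, we may replace each $\eta_iw_i^2$ by $4\kappa\eta_iw_i$ without decreasing $\mathbb E\Phi(G_U)$. The resulting supremum is at most $8\kappa^2\|P_U\boldsymbol\eta\|^2$. Since $\boldsymbol\eta$ satisfies (3.1) with $\sigma=1$,
$$\mathbb Ee^{G_U/(32\kappa^2)}\le\mathbb Ee^{\|P_U\boldsymbol\eta\|^2/4}\le2^{r(|U|+1)/2}.$$

The $\zeta_i$ are independent, centered and bounded by $3\kappa$, so $\boldsymbol\zeta$ satisfies (3.1) with $\sigma=3\kappa$. Two applications of Lemma 3 show that, with probability at least $1-2e^{-t}$, for all subtrees $U$,
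$$\frac{G_U}8+8\|P_U\boldsymbol\zeta\|^2\le292\kappa^2\big\{\tfrac38(r+6)(|U|+1)+t\big\}\le\lambda(|U|+1)+292\kappa^2t .$$
Insert this in (A.5) and use $|U|\le|T|+|\check T|$ to obtain
$$\|\mathbf v\|^2\le32\big\{\|\mathbf u\|^2+\lambda(2|T|+1)+292\kappa^2t+12\kappa^2n_0\big\}.$$
The result follows from $\|\check{\mathbf f}-\mathbf f\|^2\le2\|\mathbf u\|^2+2\|\mathbf v\|^2$ and $|T|\le8a\Delta(\boldsymbol\gamma)$. ∎
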